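# Sharp Thresholds for Spectral Degeneration of Isotropic Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Yao (2026) replace the score matrix of an attention head by the diagonal matrix of its singular values. They show that the attention spectral law then tends to $c\delta_1+(1-c)\delta_0$, where $c$ is the fraction of score singular values above $\log\ell$ and $\ell$ is the context length. The replacement is motivated by isotropy but is not derived from it. We determine how much of the conclusion holds for scores $U\Sigma V^\top$ with Haar-distributed factors, for arbitrary spectra, with or without a causal mask. For $U=V$, the two-point law holds away from a critical boundary, with a different, explicit value of $c$. No other coupling of the factors retains more singular values. For independent factors, we give a necessary and sufficient condition for convergence to $\delta_0$ and show that every other limit has unbounded support. It follows that isotropy forces degeneration up to head dimension $2\log\ell$ in general, and up to $o(\log^2\ell)$ for independent factors. Both ranges are optimal, whereas the diagonal model allows $o(\ell)$.

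## 1 Introduction

A Transformer head mixes $\ell$ tokens through the attention matrix $A=\operatorname{softmax}(S)$, where $S=QK^\top/\sqrt{d_{qk}}$ and the softmax acts on rows. The singular values of $A$ measure how many token-space directions survive the mixing. Attention *degenerates* when all but $o(\ell)$ of them vanish.

Li and Yao (2026) relate degeneration to isotropy. Their diagnostics on trained models are consistent with Haar-distributed factors in the decomposition $S=U\Sigma V^\top$. They then analyze the surrogate $\operatorname{softmax}(\Sigma)$ with $k$ spikes separated from a bulk at level $\log\ell$. Its spectral law tends to $c\delta_1+(1-c)\delta_0$ with $c=\lim k/\ell$. In particular, it degenerates whenever $d_{qk}=o(\ell)$. Their Appendix A points out that isotropy does not justify the surrogate, and leaves the transfer to general scores unproved.

We keep the Haar factors and determine how far these conclusions extend.

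**From geometry to thresholds.** A linear number of singular values can survive only if many rows put substantial weight on many different keys. This can happen in two ways.

First, a query may be correlated with one key. Its score on that key is at most about the *mean* singular value of $S$, and it must exceed the log-partition function of the other keys.

Second, an independent query may concentrate on whichever keys happen to score highest. Slightly longer keys win more often. If the effective dimension is $o(\log^2\ell)$, almost all winners belong to one set of $o(\ell)$ keys, and attention degenerates however large the scores are.

**Main contributions.**

- We find the largest fraction of surviving singular values over all couplings of Haar factors. Tied factors attain it and obey a two-point law (Theorem 1).
- For independent factors, we characterize degeneration for every sequence of spectra. The two-point law with $c>0$ never occurs (Theorem 2).
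- We deduce the optimal head-dimension thresholds $2\log\ell$ and $\log^2\ell$ (Corollary 1).
- For independent factors, the mean singular value is asymptotically at most $0.773\ldots$ without a mask and $0.673\ldots$ with a causal mask. Both constants are attained (Theorem 3).

## 2 Related work

**Collapse in width.** Nait Saada et al. (2024), Hayase et al. (2025) and Jerschow (2026) study random attention at fixed temperature, where the bulk singular values vanish. Bordenave et al. (2017) obtain non-degenerate limit laws for Markov matrices with i.i.d. heavy-tailed weights, a model with no head dimension. Sui et al. (2026) show that bounded score rank does not limit the approximate rank of attention in the worst case.

**Concentration of a single row.** One isotropic row is a random energy model (Derrida, 1981; Ruelle, 1987). Giorlandino and Goldt (2025) apply its freezing scale $\sqrt{2\log\ell}$ to attention. Chen et al. (2025) prove a transition to the identity at scale $\log\ell$ for nearly equiangular tokens.

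The comparison of a self-score with the free energy of the remaining keys comes from Lucibello and Mézard (2024). For tied Gaussian patterns with a flat spectrum, their retrieval threshold already contains the value $d_{qk}=2\log\ell$. Theorem 1 adds arbitrary spectra, the spectral law, and a converse valid for every dependence between queries and keys.

**Sharing of keys between rows.** Yang (2026) determines the order of the probability that two Gaussian attention rows select the same key, uniformly over score spectra in fixed dimension. We also use a two-row estimate, but our transitions occur in growing dimension. Poisson limits for nearest-neighbor counts, and the emergence of hubs in high dimension, go back to Newman et al. (1983); see also Radovanović et al. (2010). To our knowledge, no earlier work gives a degeneration criterion for isotropic scores of arbitrary rank and spectrum.

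## 3 Main result

### 3.1 Setup

Let $\Sigma=\operatorname{diag}(s_1,\dots,s_\ell)\ne0$ be deterministic, with $s_1\ge\dots\ge s_\ell\ge0$. It may depend arbitrarily on $\ell$.

**Assumption 1 (Isotropic scores).** We have $S=U\Sigma V^\top$, where each of $U,V$ is Haar distributed on $\mathrm O(\ell)$. Their joint law is arbitrary.

This is the situation, after conditioning, whenever the law of the input $X$ is invariant under token rotations $X\mapsto OX$. If in addition $Q=K$, the factors are *tied*: $U=V$. If the law is invariant under separate rotations of $Q$ and $K$, they are *independent*.

We write $A$ for either $A_{\rm b}=\operatorname{softmax}(S)$ or $A_{\rm c}=\operatorname{softmax}(S+M)$. Here $M_{ij}=-\infty$ for $j>i$, and $M_{ij}=0$ otherwise. Every statement about $A$ covers both cases.

Let $\mu_A=\ell^{-1}\sum_i\delta_{\sigma_i(A)}$. We say that $A$ *degenerates* if $\mu_A\to\delta_0$ weakly in probability. Since $\|A\|_{\rm F}^2\le\ell$, this is equivalent to $\mathbb E\|A\|_*=o(\ell)$, where $\|\cdot\|_*$ is the nuclear norm.

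Put $L=\log\ell$ and
$$
a=\frac1\ell\sum_k s_k,\qquad
\beta=\frac{\|\Sigma\|_{\rm F}}{\ell},\qquad
r=\frac{(\sum_k s_k^2)^2}{\sum_k s_k^4}.
$$
These are the mean score singular value, the root-mean-square score, and an effective dimension. For $g\sim\mathcal N(0,I_\ell)$, define
$$
b=\frac{\|\Sigma g\|}{\ell},\qquad
F(x)=\begin{cases}L+x^2/2,&0\le x\le\sqrt{2L},\\ x\sqrt{2L},&x>\sqrt{2L},\end{cases}
\qquad \Lambda=a+F(\beta).
$$
The variable $b$ describes the score scale of a random row. The function $F$ is the free energy of the random energy model.

### 3.2 Attention degeneration under arbitrary coupling

The first theorem excludes an asymptotic tie between $a$ and $F(b)$.

**Assumption 2 (Non-criticality).** As $\ell\to\infty$,
$$
\mathbb P\big(F(b)<a\big)\to c,\qquad
\lim_{\varepsilon\downarrow0}\limsup_{\ell\to\infty}
\mathbb P\big(|F(b)-a|\le\varepsilon\Lambda\big)=0 .
$$

Some such condition is needed. For $\Sigma=LI$ and $U=V$, all but one of the singular values of $A_{\rm b}$ tend to $1/2$.

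**Theorem 1 (Extremal Two-Point Law).** Under Assumptions 1 and 2, the following hold.

1. **Every coupling.** For each fixed $x>0$,
$$\#\{i:\sigma_i(A)>x\}\le(c+o_{\mathbb P}(1))\,\ell .$$
2. **Tied factors.** If $U=V$, the empirical singular-value and eigenvalue distributions of $A$ both converge weakly in probability to $c\delta_1+(1-c)\delta_0$.

Thus the shape of the law in Li and Yao (2026) does occur under isotropy. Its weight $c$, however, is a probability for a Gaussian quadratic form, and it need not equal the spike fraction.

### 3.3 Independent factors

Define
$$
\chi_\ell=\min\left\{\Big(\frac{\beta}{\sqrt{2L}}-1\Big)_+,\ \frac r{L^2}\right\}.
$$

**Theorem 2 (Degeneration Criterion).** Let $U,V$ be independent Haar matrices, and let $\Sigma$ be any sequence of spectra.

1. **Exact criterion.** The matrix $A$ degenerates if and only if $\chi_\ell\to0$.
2. **No compact alternative.** If $\liminf\chi_\ell>0$, every subsequential weak limit of $\mathbb E\mu_A$ has unbounded support.

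Consequently, $\delta_0$ is the only compactly supported subsequential limit of $\mathbb E\mu_A$ that can occur.

The entropy effective rank of $S$ is at least $r$, and its stable rank is at least $\sqrt r$. With independent factors, effective rank $o(\log^2\ell)$ or stable rank $o(\log\ell)$ therefore forces degeneration. No spectral gap is required.

**Corollary 1 (Optimal Head Dimension).** Let $1\le d=d(\ell)\le\ell$, fix $\varepsilon>0$, and put $\Sigma_d=\ell\operatorname{diag}(I_d,0)$.

1. **Arbitrary coupling.** If $d\le(2-\varepsilon)\log\ell$, then $A$ degenerates for every spectrum of rank at most $d$ and every coupling. If $d\ge(2+\varepsilon)\log\ell$, then $\Sigma_d$ with $U=V$ gives $\mu_A\to\delta_1$.
2. **Independent factors.** All spectra of rank at most $d$ give degeneration if and only if $d=o(\log^2\ell)$. Otherwise $\Sigma_d$ is a counterexample.

The spectrum $\Sigma_d$ satisfies the spike–bulk assumption of Li and Yao with $k=d$. Hence that assumption cannot enlarge either range.

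### 3.4 Encoder versus decoder

The mask changes none of the thresholds above. It does change how much spectral mass can survive. Let $N_{\rm b}$ be Poisson with mean one, and let $\mathbb P(N_{\rm c}=k)=2^{-k-1}$ for $k\ge0$.

**Theorem 3 (Maximal Spectral Mass).** Let $U,V$ be independent Haar matrices.

1. **Universal bounds.** For every sequence of spectra,
$$
\limsup\frac{\mathbb E\|A_{\rm b}\|_*}{\ell}\le\mathbb E\sqrt{N_{\rm b}}=0.773\ldots,\qquad
\limsup\frac{\mathbb E\|A_{\rm c}\|_*}{\ell}\le\mathbb E\sqrt{N_{\rm c}}=0.673\ldots
$$
2. **Attainment.** If $\Sigma=sI$ and $s/\sqrt{\ell L}\to\infty$, then $\mathbb E\mu_{A_{\rm b}}$ and $\mathbb E\mu_{A_{\rm c}}$ converge to the laws of $\sqrt{N_{\rm b}}$ and $\sqrt{N_{\rm c}}$. Both bounds are then attained.

In the diagonal surrogate, the corresponding maximum is $1$ for both masks.

## 4 Examples

Every spectrum below satisfies the spike–bulk assumption of Li and Yao. The table compares their limiting singular-value law with those given by Theorems 1 and 2.

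| Score singular values | Diagonal surrogate | Tied factors | Independent factors |
|---|---|---|---|
| all equal to $2L$ | $\delta_1$ | $\delta_1$ | $\delta_0$ |
| $\lceil3L\rceil$ equal to $\ell$, the rest $0$ | $\delta_0$ | $\delta_1$ | $\delta_0$ |
| $\lceil L^2\rceil$ equal to $\ell$, the rest $0$ | $\delta_0$ | $\delta_1$ | unbounded support |
| $s_1=y\ell\sqrt{2L}$, the rest $2L$ | $\delta_1$ | $c_y\delta_1+(1-c_y)\delta_0$ | $\delta_0$ |
| $s_1=\ell^2$, the rest $2L$ | $\delta_1$ | $\delta_0$ | $\delta_0$ |

In the fourth row, $y>0$ is fixed. There $a\sim2L$ and $b/\sqrt{2L}\to y|g_1|$, so $c_y=\mathbb P(|g_1|<1/y)$. Varying one singular value thus produces every weight in $(0,1)$.

In the last row, every singular value is a spike. Nevertheless $c=0$, so attention degenerates under every isotropic coupling.

## 5 Conclusion

Isotropy does force attention to degenerate, but only at polylogarithmic head dimension. Beyond that range, the outcome depends on the spectrum and on the joint law of the singular factors. The same spectrum can give $\delta_0$ or $\delta_1$ while both factors remain exactly Haar. Diagnostics that examine $U$ and $V$ separately therefore cannot determine the attention spectrum.

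Two questions remain: the limit laws in Theorem 2(2) for general spectra, and the exact law for couplings between the tied and independent cases.

## Appendix A: Scope of the results

The theorems of Li and Yao concern their surrogate, and nothing here contradicts them. Our results describe the limits of a transfer to isotropic scores.

Empirical laws do not see $o(\ell)$ outliers, so we make no claim about operator norms or stable ranks of $A$. The results are asymptotic, and we have not tested them on trained models. For orientation, $\ell=1024$ gives $2L\approx14$ and $L^2\approx48$, both below the GPT-2 head dimension $64$.

## Appendix B: Proofs of main results

Auxiliary Lemmas 2–5 are in Appendix C. Set
$$
T=\Sigma/\ell,\quad P=T^2/\beta^2,\quad
u_i=\sqrt\ell\,U^\top e_i,\quad v_j=\sqrt\ell\,V^\top e_j,\quad b_i=\|Tu_i\|.
$$
Then
$$
S_{ij}=u_i^\top Tv_j,\quad \operatorname{tr}T=a,\quad
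\mathbb Eb_i^2=\|T\|_{\rm F}^2=\beta^2,\quad
\operatorname{tr}P=1,\quad \|P\|_{\rm F}^2=1/r .
$$

A *spherical* vector is uniform on the sphere of radius $\sqrt\ell$, in $\mathbb R^\ell$ or in a stated subspace. Each $u_i$ and $v_j$ is spherical. Given $v_j$, any other $v_k$ is spherical in $v_j^\perp$.

An event is *overwhelming* if its complement has probability $O(\ell^{-C})$ for every $C$. We write $\bar\Phi$ for the standard Gaussian tail. All estimates for a row are uniform in its index.

### B.1 Proof of Theorem 1

We use $\Lambda\ge\max\{a,L,\beta\sqrt{2L}\}$ and
$$
F(x)=\max_{0\le y\le\sqrt{2L}}\Big(L-\frac{y^2}2+xy\Big)
=\min_{0<q\le1}\Big(\frac Lq+\frac{qx^2}2\Big).\tag{1}
$$
In particular, $F$ is $\sqrt{2L}$-Lipschitz.

**Step 1: a partition-function bound for every coupling.** We claim that, for fixed $\delta\in(0,1)$,
$$
\log\sum_{j\le\delta\ell}e^{S_{ij}}\ge F(b_i)-o_{\mathbb P}(\Lambda).\tag{2}
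$$
The query $u_i$ may depend on all the keys. We therefore prove two properties of $V$ that apply to all queries at once.

Let $m=\lceil L^4\rceil$. Write $T=T_1+T_2$, where $T_1$ keeps the first $m$ diagonal entries. The entries of $T_2$ are at most $a/m$, so $\|T_2\|_{\rm F}\le a/L^2$.

*The remaining coordinates average out.* By Lemma 3(a), with probability tending to one all coordinates of all $v_j$ have modulus at most $3\sqrt L$. Then
$$v_j^\top T_2v_j\le9La,\qquad \|T_2v_j\|\le3aL^{-3/2}.$$
Condition on $v_j$ and apply Lemma 3(a) again. A union bound gives, with probability tending to one,
$$|v_k^\top T_2v_j|\le3\sqrt L\,\|T_2v_j\|\le9a/L\qquad\text{for all }k\ne j.$$
Hence every set $\mathcal J$ of at least $L^2$ keys has a mean $\bar v_{\mathcal J}$ satisfying
$$
\bar v_{\mathcal J}^\top T_2\bar v_{\mathcal J}\le18a/L.\tag{3}
$$

*The leading coordinates fill every direction.* Fix $\varepsilon\in(0,1)$. With probability tending to one, for every unit $\theta\in\operatorname{span}(e_1,\dots,e_m)$ and every integer $0\le x\le(1-\varepsilon)\sqrt{2L}$,
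$$
\mathcal J(\theta,x):=\{j\le\delta\ell:\langle\theta,v_j\rangle\ge x-2\}
\quad\text{has size at least }\tfrac14\delta\ell\,\bar\Phi(x).\tag{4}
$$

To prove this, realize the first $m$ columns of $\sqrt\ell V$ as $G(G^\top G/\ell)^{-1/2}$, where $G$ is standard Gaussian with rows $g_j\in\mathbb R^m$. With probability tending to one, all $\|g_j\|\le3\sqrt{mL}$. By Lemma 3(b), each $g_j$ is then within distance one of the first $m$ coordinates of $v_j$, outside an event of vanishing probability.

Take an $\ell^{-1}$-net of the unit sphere in $\mathbb R^m$ with at most $(3\ell)^m$ points. At a net point $\theta_0$, the number of $j\le\delta\ell$ with $\langle\theta_0,g_j\rangle\ge x$ is binomial. Its mean is $\lfloor\delta\ell\rfloor\bar\Phi(x)\ge\ell^\varepsilon$ for large $\ell$. It falls below half its mean with probability at most $e^{-\ell^\varepsilon/8}$. A union bound over the net and over $x$ proves (4), because moving to the nearest net point changes each projection by at most one.

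*Combining the two properties.* Let $b'=\|T_1u_i\|$ and $\theta=T_1u_i/b'$. Let $y$ attain the maximum for $F(b')$ in (1). Put $x=\lfloor(1-\varepsilon)y\rfloor$ and $\mathcal J=\mathcal J(\theta,x)$. Jensen's inequality, (3), (4) and Cauchy–Schwarz give
$$
\begin{aligned}
\log\sum_{j\le\delta\ell}e^{S_{ij}}
&\ge\log|\mathcal J|+b'(x-2)+u_i^\top T_2\bar v_{\mathcal J}\\
&\ge F(b')-b'\big(\varepsilon\sqrt{2L}+3\big)-O(\log L)-\sqrt{18a\,u_i^\top Tu_i/L}.
\end{aligned}
$$
Markov's inequality gives $b'=O_{\mathbb P}(\beta)$, $u_i^\top Tu_i=O_{\mathbb P}(a)$, and $b_i-b'\le\|T_2u_i\|=O_{\mathbb P}(a/L^2)$. These bounds do not involve $\varepsilon$. The total loss from $F(b_i)$ is thus $\varepsilon O_{\mathbb P}(\Lambda)+o_{\mathbb P}(\Lambda)$. Letting $\varepsilon\downarrow0$ proves (2).

**Step 2: the rows that can survive.** Let $\Pi$ be diagonal with $\Pi_{ii}=\mathbf 1\{F(b_i)<a\}$. By Lemmas 4 and 3(b), the pair $(b_1,b_2)$ can be coupled to two independent copies of $b$ with error $o_{\mathbb P}(\beta)$. The error in $F$ is then $o_{\mathbb P}(\Lambda)$.

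Assumption 2 now gives $\mathbb E\Pi_{11}\to c$ and $\mathbb E\Pi_{11}\Pi_{22}\to c^2$. By exchangeability,
$$
\ell^{-1}\operatorname{tr}\Pi\to c\quad\text{in probability}.\tag{5}
$$
It also shows that $\omega(\varepsilon):=\limsup_\ell\mathbb P(|F(b_1)-a|\le3\varepsilon\Lambda)$ tends to zero with $\varepsilon$.

**Step 3: all other rows are negligible.** By Lemma 3(a), both $u_i^\top Tu_i$ and $v_j^\top Tv_j$ have mean $a$ and variance at most $2\beta^2\le\Lambda^2/L$. Fix $\delta,\varepsilon>0$ and delete:

- the columns with $v_j^\top Tv_j>a+\varepsilon\Lambda$;
- the rows with $i<\delta\ell$ or $|u_i^\top Tu_i-a|>\varepsilon\Lambda$;
- the rows with $|F(b_i)-a|\le3\varepsilon\Lambda$;
- the rows for which the left side of (2) is below $F(b_i)-\varepsilon\Lambda$.

The expected number of deletions is at most $(\delta+\omega(\varepsilon)+o(1))\ell$.

By Cauchy–Schwarz, every remaining score is at most $a+\varepsilon\Lambda$. A remaining row with $\Pi_{ii}=0$ has log-partition function at least $a+2\varepsilon\Lambda$, under either mask. Its remaining entries are therefore at most $e^{-\varepsilon\Lambda}\le\ell^{-\varepsilon}$. Apply Lemma 2 and let $\delta,\varepsilon\downarrow0$ to obtain
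$$\mathbb E\|(I-\Pi)A\|_*=o(\ell).$$
Since $\operatorname{rank}(\Pi A)\le\operatorname{tr}\Pi$,
$$
\#\{i:\sigma_i(A)>x\}\le\operatorname{tr}\Pi+\|(I-\Pi)A\|_*/x .
$$
Together with (5), this proves part 1.

**Step 4: tied factors attain the bound.** Let $U=V$. Condition on $u_i$, and let $q$ attain the minimum for $F(b_i)$ in (1). Lemma 3(a) gives
$$
\mathbb E\Big[\sum_{j\ne i}e^{qS_{ij}}\Bigm|u_i\Big]\le\ell\exp\Big(\frac{\ell q^2b_i^2}{2(\ell-1)}\Big).
$$
Since $q\le1$, Markov's inequality shows that, with probability at least $1-1/L$,
$$
\log\sum_{j\ne i}e^{S_{ij}}\le\frac1q\log\sum_{j\ne i}e^{qS_{ij}}
\le\frac{L+\log L}q+\frac{\ell qb_i^2}{2(\ell-1)}=(1+o(1))F(b_i).
$$
Here $F(b_i)=O_{\mathbb P}(\Lambda)$. So we may also delete the rows in which the left side exceeds $F(b_i)+\varepsilon\Lambda$, at an expected cost of $o(\ell)$ rows.

A remaining row with $\Pi_{ii}=1$ has $S_{ii}\ge a-\varepsilon\Lambda>F(b_i)+2\varepsilon\Lambda$. Hence $1-A_{ii}\le\ell^{-\varepsilon}$. Lemma 2 now yields
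$$
\mathbb E\|A-\Pi\|_*=o(\ell).\tag{6}
$$

**Step 5: the spectral laws.** Mirsky's inequality $\sum_k|\sigma_k(A)-\sigma_k(\Pi)|\le\|A-\Pi\|_*$, together with (5) and (6), gives the singular-value law.

Up to errors $o_{\mathbb P}(\ell)$, we also have
$$\|A\|_*=\operatorname{tr}A=c\ell,\qquad \operatorname{tr}A^2\ge\sum_iA_{ii}^2=c\ell.$$
This uses the nonnegativity of $A$ and $\sum_i|A_{ii}-\Pi_{ii}|\le\|A-\Pi\|_*$.

The eigenvalues $\lambda_k$ of $A$ lie in the closed unit disc. There the continuous function
$$\psi(z)=2|z|-\operatorname{Re}z-\operatorname{Re}z^2$$
is nonnegative and vanishes only at $0$ and $1$. Weyl's inequality $\sum_k|\lambda_k|\le\|A\|_*$ gives $\sum_k\psi(\lambda_k)=o_{\mathbb P}(\ell)$. The eigenvalue law therefore concentrates on $\{0,1\}$, and its mean tends to $c$. ∎

### B.2 Poisson approximation of column counts

In B.2–B.4, the factors $U,V$ are independent. Row $i$ of $S$ is then $b_i$ times a spherical vector independent of $b_i$.

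Let $\varphi$ be a fixed nondecreasing Lipschitz function on $[0,1]$ with $0\le\varphi(x)\le x$. Given $U,V$, each row $i$ independently selects key $j$ with probability $\varphi(A_{ij})$, and otherwise selects nothing. Let $N_j$ count the rows that select $j$, and put $\nu_j=\mathbb E[N_j\mid V]$. Let $J$ be an independent uniform column index.

**Lemma 1.** Suppose that $\liminf r/L^2>0$. The total variation distance between the law of $N_J$ given $(V,J)$ and $\operatorname{Poisson}(\nu_J)$ tends to zero in probability.

*Proof.* Put $\eta=2\beta\ell^{-1/4}$. Let $A_{ij}^\pm$ be the value of $A_{ij}$ after adding $\pm\eta$ to the single score $S_{ij}$. Define
$$p_{ij}^\pm=\mathbb E[\varphi(A_{ij}^\pm)\mid V],\qquad \nu_j^\pm=\sum_ip_{ij}^\pm.$$
Then $\nu_j^-\le\nu_j\le\nu_j^+$.

**Step 1: stability at every temperature.** Write row $i$ as $b_i\sqrt\ell\,g/\|g\|$, with $g$ standard Gaussian and independent of $b_i$. By Lemma 3(b,c) and the hypothesis on $r$, it is overwhelming that $b_i\ge\beta/2$ and that the row is entrywise within $b_i\ell^{-1/4}$ of $b_ig$.

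Let $w_j(g)$ be the softmax weights of $b_ig$ under the mask of row $i$, and put $h=6\ell^{-1/4}$. On this event,
$$w_j(g-he_j)\le A_{ij}^-\le A_{ij}^+\le w_j(g+he_j).$$
A Gaussian change of variables gives
$$
\sum_j\mathbb E\,w_j(g\pm he_j)=\mathbb E\sum_jw_j(g)e^{\pm hg_j-h^2/2}=1+o(1),
$$
because $\sum_jw_j=1$ and $\mathbb Ee^{\pm h\|g\|_\infty}\to1$. Summing over rows, we get
$$
\mathbb E(\nu_J^+-\nu_J^-)\to0,\qquad\mathbb E\nu_J^+\le1+o(1).\tag{7}
$$

**Step 2: factorial moments.** Fix $k$. By Lemma 4, any $k$ distinct query vectors can be coupled to independent spherical vectors, independently of $V$. By Lemma 3(a), it is overwhelming that this changes all their scores by at most $\eta/2$. Let $e(V)$ be the conditional probability of failure. It is the same for all $k$-tuples, and $\ell^k\mathbb Ee(V)\to0$.

For distinct $i_1,\dots,i_k$, monotonicity gives
$$
\prod_tp^-_{i_tj}-e(V)\le\mathbb E\Big[\prod_t\varphi(A_{i_tj})\Bigm|V\Big]\le\prod_tp^+_{i_tj}+e(V).
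$$
Sum over these tuples. With $(N)_k=N(N-1)\cdots(N-k+1)$,
$$
(\nu_j^-)^k-k^2(\nu_j^-)^{k-1}\max_ip_{ij}^--\ell^ke(V)
\le\mathbb E[(N_j)_k\mid V]\le(\nu_j^+)^k+\ell^ke(V).
$$

All rows of $S$ have the same law given $V$, and every row that sees key $j$ sees keys $1,\dots,j$. Thus $\max_ip_{ij}^-\le\mathbb E[(A_{\rm c})_{jj}\mid V]$, whose mean is $1/j$. It follows that $\max_ip^-_{iJ}\to0$ in probability. By (7), $\nu_J$ is tight and
$$\mathbb E[(N_J)_k\mid V,J]-\nu_J^k\to0\quad\text{in probability, for every }k.$$

A Poisson law is determined by its moments. By a subsequence argument, the method of moments applies uniformly over bounded intensities. On the integers, weak convergence is convergence in total variation, so the lemma follows. ∎

### B.3 Proof of Theorem 2

If $\chi_\ell\to0$, every subsequence has a further subsequence covered by Step 1 or Step 2. Otherwise, some subsequence is covered by Steps 3 and 4. These four steps therefore prove all the assertions.

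**Step 1: diffuse rows.** Suppose that $r\to\infty$ and $\limsup\beta/\sqrt{2L}\le1$. Since $\operatorname{Var}(b_i^2/\beta^2)\le2/r$, we have $b_i/\beta\to1$ in probability. Lemma 5(a) shows that the largest entry of each row $i\ge\delta\ell$ tends to zero in probability. Lemma 2 gives degeneration.

**Step 2: few keys attract all large weights.** Suppose that $r=o(L^2)$, with no condition on $\beta$. Define
$$H(v)=\sqrt r\,(v^\top Pv-1).$$
Each $H(v_j)$ has mean zero and variance at most two. For fixed $K>0$, the set $\mathcal H=\{j:H(v_j)>K\}$ thus has expected size at most $2\ell/K^2$.

Fix $m$ and a row $i\ge\delta\ell$. We show that its $m$ highest-scoring unmasked keys lie in $\mathcal H$ with probability tending to one.

Put $\theta=Tu_i/b_i$, and condition on $u_i$ and on all projections $\langle\theta,v_k\rangle$. This determines those $m$ keys. Let $j$ be one of them and put $\tau=\langle\theta,v_j\rangle$. The projections form a spherical vector, so $L\le\tau^2\le4L$ with probability tending to one. Invariance of $V$ under the orthogonal maps fixing $\theta$ gives
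$$v_j=\tau\theta+\kappa w,\qquad\kappa^2=1-\tau^2/\ell,$$
where $w$ is conditionally spherical in $\theta^\perp$. Hence
$$
H(v_j)=R+2\tau\kappa\sqrt r\,\theta^\top Pw+\sqrt r\,(\kappa^2w^\top Pw-1),
\qquad R=\tau^2\sqrt r\,\theta^\top P\theta .
$$

The last term is $O_{\mathbb P}(1)$ by Lemma 3(a), since $\theta^\top P\theta\le r^{-1/2}$ and $r\le\ell$. The middle term has conditional second moment at most $8R$, since $\|P\theta\|^2\le r^{-1/2}\theta^\top P\theta$.

Writing $u_i=\sqrt\ell\,g/\|g\|$, we have
$$
R=\frac{\tau^2}{\sqrt r}\cdot\frac{g^\top(rP^2)g}{g^\top Pg}.
$$
Both $rP^2$ and $P$ have trace one. By Lemma 3(c) and Markov's inequality, the second factor is bounded away from zero in probability. The first factor diverges. Thus $H(v_j)=R+O_{\mathbb P}(\sqrt R+1)\to\infty$ in probability, as required.

Delete the columns in $\mathcal H$, the rows $i<\delta\ell$, and the rows having one of their top $m$ keys outside $\mathcal H$. All remaining entries are at most $1/m$. Lemma 2 gives
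$$\limsup\ell^{-1}\mathbb E\|A\|_*\le2\sqrt{\delta+2/K^2}+2/\sqrt m .$$
Let $K,m\to\infty$ and $\delta\downarrow0$.

**Step 3: many keys can win.** Suppose that $\liminf\chi_\ell>0$. Fix a large $K$, and define $t$ by $\bar\Phi(t)=K/\ell$, so that $t^2\le2L$. For a spherical query $u$ independent of $V$, put $\theta(u)=Tu/\|Tu\|$. Let $\mathcal E_j(u)$ be the event that:

- key $j$ has weight at least $3/4$ in the unmasked row of $u$;
- $\langle\theta(u),v_j\rangle\ge t$;
- $\|Tu\|\ge\beta/2$ and $L\|Pu\|\le K$.

Put $\pi_j=\mathbb P(\mathcal E_j(u)\mid V)$.

By Lemma 5(b), some key satisfies the first condition with probability at least a constant $c_0>0$, independent of $K$. The largest projection is below $t$ with probability $e^{-K}+o(1)$. The third condition fails with probability at most $L^2/(rK^2)+o(1)$. For $K$ large, symmetry among the keys therefore gives
$$\mathbb E\pi_j\ge c_0/(2\ell).\tag{8}$$

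For the second moment, take unit vectors $\theta,\theta'$ with inner product $\rho$. We claim that
$$
\mathbb P\big(\langle\theta,v_j\rangle\ge t,\ \langle\theta',v_j\rangle\ge t\big)\le C_K\ell^{-2}e^{4L|\rho|}.\tag{9}
$$
This is trivial for $|\rho|\ge1/2$. Otherwise, Lemma 3(b) lets us replace $v_j$ by a standard Gaussian vector and $t$ by $t'=t(1-\ell^{-1/3})$, at a cost $O(\ell^{-2})$. At $(t'+y,t'+y')$ with $y,y'\ge0$, the density of the two projections is at most
$$C\exp\Big(-\frac{t'^2+t'(y+y')}{1+\rho}\Big).$$
Integrate and use $1/(1+\rho)\ge1-|\rho|$. The probability is at most
$$Ct'^{-2}e^{-t'^2+t'^2|\rho|}\le C'\bar\Phi(t')^2e^{2L|\rho|}.$$
Since $\bar\Phi(t')\sim K/\ell$, this proves (9).

Now take independent queries $u,u'$, so that $\mathbb E\pi_j^2=\mathbb P(\mathcal E_j(u)\cap\mathcal E_j(u'))$. If both satisfy the third condition, then $|\langle\theta(u),\theta(u')\rangle|\le4|u^\top Pu'|$. By (9) and Lemma 3(a),
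$$
\mathbb E\pi_j^2\le\frac{C_K}{\ell^2}\,
\mathbb E\Big[\mathbf 1\{L\|Pu\|\le K\}\,e^{16L|u^\top Pu'|}\Big]
\le\frac{2C_Ke^{128K^2}}{\ell^2}.
$$
With (8), the Paley–Zygmund inequality gives $\mathbb P(\ell\pi_j\ge c_1)\ge c_1$ for a constant $c_1>0$.

**Step 4: arbitrarily large singular values.** Apply Lemma 1 with $\varphi(x)=(2x-1)_+$. For $j\le\ell/2\le i$, either mask gives $A_{ij}\ge(A_{\rm b})_{ij}$. Hence $\nu_j\ge\ell\pi_j/4$ for $j\le\ell/2$. Step 3 and Lemma 1 then show that
$$\liminf\mathbb P(N_J\ge k)>0\quad\text{for every fixed }k.\tag{10}$$

Fix $x>0$ and put $\mathcal J=\{j:\sqrt{N_j}>2x\}$. For $j\in\mathcal J$, let $z_j$ be the indicator of the rows selecting $j$, normalized to unit length. These vectors have disjoint supports. Every selected entry exceeds $1/2$, so $z_j^\top Ae_j\ge\sqrt{N_j}/2$.

Ky Fan's principle gives $\sum_{j\in\mathcal J}z_j^\top Ae_j\le\sum_{k\le|\mathcal J|}\sigma_k(A)$. Subtracting $x|\mathcal J|$ yields
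$$
\sum_k(\sigma_k(A)-x)_+\ge\sum_j\big(\tfrac12\sqrt{N_j}-x\big)_+ .
$$
By (10), $\liminf\int(\sigma-x)_+\,d\mathbb E\mu_A>0$. The second moments of $\mathbb E\mu_A$ are at most one, so this inequality passes to every weak limit. Since $x$ is arbitrary, every limit has unbounded support. ∎

### B.4 Proof of Theorem 3

**Universal bounds.** Along a subsequence with $r=o(L^2)$, Theorem 2 gives $\mathbb E\|A\|_*=o(\ell)$. We may thus assume $\liminf r/L^2>0$.

Take $\varphi(x)=x$, and let $\Xi_{ij}$ indicate that row $i$ selects key $j$. Then $\mathbb E[\Xi\mid U,V]=A$. The columns of $\Xi$ are orthogonal, so its singular values are the numbers $\sqrt{N_j}$.

Let $f(\nu)=\mathbb E\sqrt{Y_\nu}$, where $Y_\nu$ is Poisson with mean $\nu$. The function $f$ is concave, because
$$f''(\nu)=\mathbb E\big[\sqrt{Y_\nu+2}-2\sqrt{Y_\nu+1}+\sqrt{Y_\nu}\big]\le0 .$$
Convexity of the nuclear norm, Lemma 1 and Jensen's inequality give
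$$
\frac{\mathbb E\|A\|_*}\ell\le\mathbb E\sqrt{N_J}
=\mathbb Ef(\nu_J)+o(1)\le\frac1\ell\sum_jf(\mathbb E\nu_j)+o(1).
$$
The square roots are uniformly integrable because $\mathbb EN_J=\mathbb E\nu_J=1$.

Without a mask, $\mathbb E\nu_j=1$, which gives the first bound. With the causal mask, $\mathbb E\nu_j=\sum_{i=j}^\ell1/i$. The empirical law of these numbers has mean one and tends to the standard exponential law. The second bound follows from
$$\int_0^\infty e^{-\nu}\,\frac{e^{-\nu}\nu^k}{k!}\,d\nu=2^{-k-1}.$$

**Attainment.** For $\Sigma=sI$, we have $r=\ell$, and $S=sUV^\top$ is independent of $V$. Hence $\nu_j=\mathbb E\nu_j$. By Lemma 1, $N_J$ converges in law to $N_{\rm b}$ or $N_{\rm c}$, according to the mask.

Also $b_i=s/\sqrt\ell$, so Lemma 5(c) gives
$$\mathbb E\|A-\Xi\|_{\rm F}^2=\sum_i\mathbb E\Big(1-\sum_jA_{ij}^2\Big)=o(\ell).$$
Mirsky's inequality transfers the limiting singular-value law and its mean from $\Xi$ to $A$. ∎

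### B.5 Proof of Corollary 1

Let $\operatorname{rank}\Sigma\le d\le(2-\varepsilon)L$. Then $a\le\sqrt d\,\beta\le F(\beta)$, so $\Lambda\le2F(\beta)$.

Put $\rho=\sqrt{1-\varepsilon/4}<1$. With probability tending to one, $\sum_{k\le d}g_k^2\le2\rho^2L$. Cauchy–Schwarz then gives
$$g^\top Tg\le\rho\sqrt{2L}\,b\le\rho F(b).$$
Since $g^\top Tg=a+O_{\mathbb P}(\beta)$, it follows that $F(b)-a\ge(1-\rho)F(b)-o_{\mathbb P}(\Lambda)$.

The bounds $\max\{L,x\sqrt{2L}\}\le F(x)\le L+x\sqrt{2L}$ imply $F(b)/F(\beta)\ge\frac12\min\{1,b/\beta\}$. By Lemma 3(c), this ratio is bounded away from zero in probability. Assumption 2 thus holds with $c=0$, and Theorem 1(1) gives degeneration.

For $\Sigma_d$, we have $a=r=d$ and $\beta=\sqrt d$. If $d\ge(2+\varepsilon)L$, then
$$F(b)=(1+o_{\mathbb P}(1))\sqrt{2Ld},\qquad\sqrt{2Ld}\le\frac{a}{\sqrt{1+\varepsilon/2}},\qquad\Lambda\le2a.$$
So Assumption 2 holds with $c=1$, which completes part 1.

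Part 2 follows from Theorem 2. Every spectrum of rank at most $d$ has $r\le d$. For $\Sigma_d$, the quantity $\chi_\ell$ stays away from zero along any subsequence on which $d/L^2$ does. ∎

## Appendix C: Auxiliary lemmas

**Lemma 2 (Deletion bound).** Let $B\in\mathbb R^{\ell\times\ell}$ have absolute row sums at most two. Suppose that, after deleting at most $\gamma\ell$ rows and columns in total, all entries have modulus at most $\varepsilon$. Then
$$\|B\|_*\le2\ell(\sqrt\gamma+\sqrt\varepsilon).$$
For random $B$ and $\gamma$, the bound holds for $\mathbb E\|B\|_*$ with $\mathbb E\gamma$ in place of $\gamma$.

*Proof.* The deleted part has rank at most $\gamma\ell$ and squared Frobenius norm at most $4\ell$. The rest has squared Frobenius norm at most $2\varepsilon\ell$. Apply $\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_{\rm F}$ to each part, and then use Jensen's inequality. ∎

**Lemma 3 (Standard concentration bounds).**

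(a) Let $u$ be spherical in a subspace of dimension $n$, with orthogonal projection $E$. For every vector $y$ and symmetric matrix $B$,
$$
\mathbb Euu^\top=\frac\ell nE,\qquad
\mathbb Ee^{\langle y,u\rangle}\le e^{\ell\|y\|^2/(2n)},\qquad
\operatorname{Var}(u^\top Bu)\le\frac{2\ell^2}{n^2}\|B\|_{\rm F}^2 .
$$

(b) Let $G$ be a standard Gaussian $\ell\times m$ matrix with $m\le\lceil L^4\rceil$. It is overwhelming that all singular values of $G/\sqrt\ell$ lie within $\ell^{-1/3}$ of one.

(c) Let $p$ be a probability vector and $Z=\sum_kp_kg_k^2$. Then, for $x>0$,
$$\mathbb P(Z\le x)\le2\sqrt x,\qquad\mathbb P(Z\le\tfrac12)\le\exp\Big(-\frac1{16\sum_kp_k^2}\Big).$$

*Proof.* Part (a) follows from the usual moment formulas on the sphere. Part (b) follows from the bound of Davidson and Szarek (2001): the singular values of $G$ lie in $\sqrt\ell\pm(\sqrt m+t)$ with probability at least $1-2e^{-t^2/2}$.

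For (c), use
$$
\mathbb Ee^{-yZ}=\prod_k(1+2yp_k)^{-1/2}\le\min\Big\{(1+2y)^{-1/2},\ e^{-y+y^2\sum_kp_k^2}\Big\}.
$$
Apply Markov's inequality with $y=1/x$ and with $y=1/(4\sum_kp_k^2)$, respectively. ∎

**Lemma 4 (Decoupling finitely many queries).** Fix $k$. Distinct vectors $u_{i_1},\dots,u_{i_k}$ can be coupled to independent spherical vectors $w_1,\dots,w_k$ so that the event
$$\max_t\|T(u_{i_t}-w_t)\|\le\beta\ell^{-3/10}$$
is overwhelming.

*Proof.* Obtain the $u_{i_t}$ from the $w_t$ by Gram–Schmidt, normalized to length $\sqrt\ell$. By Lemma 3(a), it is overwhelming that $|\langle w_s,w_t\rangle|\le\ell^{2/3}$ for $s\ne t$ and that $\|w_t\|_\infty\le L$ for all $t$. On this event, $u_{i_t}-w_t$ is a combination of the $w_s$ with coefficients $O_k(\ell^{-1/3})$. Moreover $\|Tw_s\|\le\beta L$, which gives the bound. ∎

**Lemma 5 (Freezing; Derrida, 1981; Ruelle, 1987).** Let $z\in\mathbb R^\ell$ be spherical, and let $\delta\ell\le n\le\ell$ for a fixed $\delta>0$. Let $W$ be the largest entry of $\operatorname{softmax}(yz_1,\dots,yz_n)$, where $y=y(\ell)\ge0$.

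(a) If $\limsup y/\sqrt{2L}\le1$, then $W\to0$ in probability.

(b) If $\liminf y/\sqrt{2L}>1$, then $\liminf\mathbb P(W\ge3/4)>0$.

(c) If $y/\sqrt L\to\infty$, then $W\to1$ in probability.

These conclusions persist when $y$ is multiplied by $1+o_{\mathbb P}(1)$.

*Proof.* We recall the classical argument. The variable $W$ is nondecreasing in $y$, and $z=(1+o_{\mathbb P}(1))g$ with a common scalar factor. It therefore suffices to treat Gaussian scores with $y=\gamma t$, where $n\bar\Phi(t)=1$ and $\gamma>1$ is fixed. Note that $t\sim\sqrt{2L}$.

The ordered points $t(g_j-t)$ converge to $-\log\Gamma_k$, where the $\Gamma_k$ are the arrival times of a unit Poisson process. The points below $-K$ contribute to $\sum_je^{y(g_j-t)}$ an expected amount
$$ne^{y^2/2-yt}\,\bar\Phi(y-t+K/t)\le\frac{1+o(1)}{\gamma-1}e^{-(\gamma-1)K}.$$
Hence $W$ converges in law to $\big(\sum_k(\Gamma_1/\Gamma_k)^\gamma\big)^{-1}$.

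This limit tends almost surely to $0$ as $\gamma\downarrow1$, and to $1$ as $\gamma\to\infty$. It exceeds $3/4$ with positive probability, because $\Gamma_1$ is uniform on $(0,\Gamma_2)$ given the later arrivals. Monotonicity in $y$ gives all the assertions. ∎
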